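\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{titlesec}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\titleformat{\section}[block]{\large\scshape\filcenter}{\thesection.}{0.5ex}{}
\titleformat{\subsection}[runin]{\bfseries}{\thesubsection.}{0.5ex}{}[.]

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\left\langle#1,#2\right\rangle}
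\newcommand{\vp}{{\vec p}\,{}}
\newcommand{\vq}{{\vec q}\,{}}
\newcommand{\vx}{{\vec x}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bP}{{\vec P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sol}{\mathcal{S}}

\title{Quadratic convergence of a Gauss-Newton method for linear inverse problems with overparametrized neural network coders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear inverse problem whose solution is encoded by a neural network can be solved with the Gauss-Newton method. The known convergence results require the parameter derivatives of the network to be linearly independent. This fails at every solution as soon as the network has one neuron more than necessary. We remove the requirement for tanh and sigmoid networks of arbitrary depth. Each Gauss-Newton step is preceded by a reduction, which merges and deletes neurons and needs no tuning parameter. The resulting method converges quadratically near \emph{every} solution, and near regular solutions it is the classical method. For data with noise level $\delta$ it finds the minimal architecture and its parameters, up to an error $O(\delta)$, in $O(\log\log(1/\delta))$ steps. The analysis rests on a Lipschitz stability estimate for the reduced parameters which holds at all singular points of the coder.

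\medskip\noindent
\textit{Mathematics Subject Classification}: 65J22, 65H10, 68T07.\\
\textit{Keywords}: Gauss-Newton method, inverse problems, neural networks, singular solutions.
\end{abstract}

\section{Introduction}
Our starting point is a \emph{linear operator equation}
\begin{equation}\label{eq:ip}
F\bx=\by,
\end{equation}
where $F$ is a bounded operator from the \emph{image space} $\bX=L^2([0,1]^n)$ into a real Hilbert space $\bY$, the \emph{data space}. The equation may be arbitrarily ill-posed. If the unknown is sought as the output $\Psi(\vp)$ of a neural network with parameters $\vp$, the \emph{coder}, then \eqref{eq:ip} turns into the nonlinear equation
\begin{equation}\label{eq:N}
N(\vp):=F\Psi(\vp)=\by .
\end{equation}
The \emph{Gauss-Newton method} for \eqref{eq:N} iterates the map
\begin{equation}\label{eq:G}
G(\vp)=\vp-N'(\vp)^\dagger\,(N(\vp)-\by),
\end{equation}
where $N'(\vp)^\dagger$ is the Moore-Penrose inverse.

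Scherzer, Hofmann and Nashed \cite{SHN} proved local quadratic convergence for shallow coders at solutions where the partial derivatives of $\Psi$ are linearly independent. The independence itself was left as a conjecture. For their two model activations, the hyperbolic tangent and the sigmoid, it is known exactly where it holds:
\begin{itemize}
\item For shallow networks it holds if and only if the network is \emph{irreducible}, that is, has no constant, duplicated or unused neuron. This goes back to Fukumizu \cite{Fuk}. Bioli, Gonnella, Marcati and Pichi \cite{BGMP} showed that these networks form an embedded manifold.
\item Grohs and Tr\"odler \cite[Theorems 1.3 and 1.5]{GT} extended the characterization to tanh networks of any depth. For point evaluation data they deduced local superlinear convergence of a projected Gauss-Newton method at irreducible solutions. This is the closest result to ours that we know of.
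\end{itemize}
An irreducible representation is unique up to permutations and signs \cite{Sus,VB}. These convergence results therefore presuppose that the width of every layer is known \emph{exactly}. With one neuron too many, all solutions of \eqref{eq:N} are singular. This is the case of ``sparse solutions'', which is singled out in \cite{SHN} as not covered.

Singular solutions have been studied in several other contexts:
\begin{itemize}
\item \emph{Newton's method at singular points} typically converges only linearly, and only from special regions \cite{DKK,Gri}. Deflation \cite{LVZ,HW} restores the quadratic rate by enlarging the system with higher derivatives.
\item The \emph{Levenberg-Marquardt method} is quadratically convergent under a local error bound \cite{YF}. This bound fails for \eqref{eq:N}, see Example~\ref{ex:holder}.
\item For \emph{overparametrized shallow networks}, the solution set and the gradient flow near it are analyzed in \cite{ZZL}. Clustering of neurons is used for parameter recovery in \cite{MSGB} and for approximate compression in \cite{Far}. For low rank tensors with overestimated rank, a Riemannian Gauss-Newton method converges quadratically \cite{LZ}.
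\item In \emph{overfitted mixture models}, merging atoms improves the rate of estimation \cite{GHN,DDMTN}. We borrow from there the idea of replacing a cluster by its barycenter.
\end{itemize}

In this paper we prove quadratic convergence for tanh and sigmoid coders of any depth, with no rank condition at the solution (Theorem~\ref{th:main}). Within a given bounded set, the starting point only has to have a small residual. Noisy data and finitely many measurements are covered as well. The map \eqref{eq:G} cannot achieve this by itself, since it can turn an arbitrarily small residual into one of order one (Example~\ref{ex:jump}). We therefore reduce the network before each step. The main new ingredient is Theorem~\ref{th:stab}: although the parameters are in general only H\"older stable, the \emph{reduced} parameters are Lipschitz stable at every point.

The paper is organized as follows. Section~\ref{sec:red} introduces coders and their reductions. In Section~\ref{sec:conv} we prove a linear independence result, derive the stability estimate from it, and then establish convergence.

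\section{Reducible coders}\label{sec:red}
Throughout, $\sigma=\tanh$. We fix the depth $L\ge1$ and a bound $M$ on the number of hidden neurons.

\begin{definition}[Coder]
Let $n_0=n$, $n_{L+1}=1$, and let $n_1,\dots,n_L\ge0$ be the widths of the hidden layers. A parameter $\vp=(\bw^l,\theta^l)_{l=1}^{L+1}$, with $\bw^l\in\R^{n_l\times n_{l-1}}$ and $\theta^l\in\R^{n_l}$, defines the \emph{pre-activations}
\[
u^1(\vx)=\bw^1\vx+\theta^1,\qquad u^{l+1}(\vx)=\bw^{l+1}\sigma(u^l(\vx))+\theta^{l+1}\quad(1\le l\le L),
\]
and the function $\Psi(\vp):=u^{L+1}$. We write $\#\vp=n_1+\dots+n_L$. The \emph{parameter space} $\bP$ is the disjoint union of the finitely many Euclidean spaces that belong to widths with $\#\vp\le M$.
\end{definition}

Neighborhoods, distances and derivatives always refer to one component of $\bP$. For parameters, $|\cdot|$ is the Euclidean norm and $|\cdot|_1$ is the sum of the absolute values of all entries.

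Each pre-activation is real analytic in $(\vp,\vx)$, with $\vx\in\R^n$. It thus extends holomorphically to a complex neighborhood of $\{\vp\}\times[0,1]^n$. By Cauchy's estimates, $\Psi:\bP\to\bX$ and $N:\bP\to\bY$ are real analytic.

\begin{assumption}\label{as:F}
$F:\bX\to\bY$ is linear and bounded, and $F\bx\ne0$ whenever $\bx\neq0$ is the restriction of a real analytic function on $\R^n$.
\end{assumption}

This is assumed from now on. It holds for every injective bounded $F$, as in \cite{SHN}, and also, for instance, for the restriction to a subset of positive measure.

\begin{remark}[Relation to the setting of \cite{SHN}]\leavevmode
\begin{itemize}
\item The coder of \cite{SHN} is the case $L=1$, $\theta^2=0$. We carry the output bias as a further unknown.
\item Since $1/(1+\e^{-t/\epsilon})=\frac12+\frac12\tanh(t/(2\epsilon))$, an invertible linear change of parameters turns sigmoid networks into tanh networks. All results apply to sigmoid coders through this change.
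\item In \cite{SHN} the step is computed with $\Psi'(\vp)^\dagger F^{-1}$. In general this left inverse differs from $N'(\vp)^\dagger$, as the matrices $\Psi'=(1,1)^T$, $F=\operatorname{diag}(1,2)$ show. For exact data it produces the step \eqref{eq:G} for the identity operator in place of $F$, which is also covered below.
\end{itemize}
\end{remark}

\begin{definition}[Classes and irreducibility]
A hidden neuron is \emph{constant} if its pre-activation is a constant function. The nonconstant neurons of layer $l$ are divided into \emph{classes} by the relation $u_i^l=\pm u_j^l$. For a class $J$ we set $v_J:=u^l_{\min J}$ and define signs by $s_ju_j^l=v_J$ for $j\in J$.

The parameter is \emph{irreducible} if there are no constant neurons, all classes are singletons, and every column of $\bw^2,\dots,\bw^{L+1}$ has a nonzero entry.
\end{definition}

By Lemma~\ref{le:indep} below, this agrees with the usual definition in terms of weights \cite{Sus,VB,GT}. The next operation removes redundant neurons. It also makes sense when they are only approximately redundant.

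\begin{definition}[Reduction]\label{de:red}
A \emph{pattern} $\pi$ specifies, in every hidden layer, a family of disjoint nonempty sets of neurons, called \emph{clusters}, and a sign $s_j$ for each neuron in a cluster. The parameter $R_\pi(\vp)$ is obtained by processing the layers in the order $l=L,\dots,1$. When layer $l$ is reached, let $a_j$ be the $j$-th column of the current matrix $\bw^{l+1}$.
\begin{enumerate}
\item Each cluster $J$ is replaced by one neuron, whose outgoing column and pre-activation are
\begin{equation}\label{eq:merge}
a_J=\sum_{j\in J}s_ja_j,\qquad u_J=\sum_{j\in J}\lambda_js_ju_j^l,\qquad\text{where }\lambda_j=\frac{\inner{s_ja_j}{a_J}}{|a_J|^2}.
\end{equation}
That is, its row in $(\bw^l,\theta^l)$ is the same linear combination of the old rows. The new neurons are ordered by $\min J$.
\item Each neuron $j$ outside the clusters is deleted, and $a_j\sigma(u_j^l(0))$ is added to $\theta^{l+1}$.
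\end{enumerate}
$R_\pi(\vp)$ is defined if all the vectors $a_J$ are nonzero.
\end{definition}

The weights $\lambda_j$ of a cluster sum to one, but may be negative. When layer $l$ is reached, the $u_j^l$ are still those of $\vp$. Once it has been processed, $\bw^{l+1}$ and $\theta^{l+1}$ do not change any more.

\begin{definition}[Exact pattern]
The \emph{exact pattern} of $\vp^*\in\bP$ is constructed along with the reduction of $\vp^*$. When layer $l$ is reached, the clusters are those classes $J$, with their signs, for which $a_J=\sum_{j\in J}s_ja_j\ne0$. We call these classes \emph{retained} and the others \emph{omitted}.
\end{definition}

\begin{lemma}\label{le:exact}
Let $\pi$ be the exact pattern of $\vp^*$ and $\vq^*=R_\pi(\vp^*)$. Then $R_\pi$ is real analytic near $\vp^*$. The parameter $\vq^*$ is irreducible, its neuron $J$ has the pre-activation $v_J$, and $\Psi(\vq^*)=\Psi(\vp^*)$. If $\vp^*$ is irreducible, then $R_\pi$ is the identity near $\vp^*$. Otherwise $\#\vq^*<\#\vp^*$.
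\end{lemma}
\begin{proof}
The denominators in \eqref{eq:merge} are nonzero at $\vp^*$, which gives analyticity. At $\vp^*$ we have $u_J=\sum_j\lambda_jv_J=v_J$. As $\sigma$ is odd, a class $J$ contributes $a_J\sigma(v_J)$ to the next layer, and this is zero if $J$ is omitted. A constant neuron contributes its value at $0$. Hence processing layer $l$ leaves the current pre-activations of layer $l+1$ unchanged as functions.

So $\Psi(\vq^*)=\Psi(\vp^*)$, and $\vq^*$ has the pre-activations $v_J$ and the nonzero columns $a_J$. In particular it is irreducible. If no neuron is lost, then all clusters are singletons with sign $+1$, and $R_\pi$ is the identity. This happens exactly if $\vp^*$ is irreducible.
\end{proof}

\section{Convergence without a rank condition}\label{sec:conv}

\subsection{Linear independence over the preceding layers}
At a singular point, derivatives of $\sigma$ of all orders enter the expansion of $\Psi$, and their coefficients are products of neurons of the preceding layers. To separate these terms we use the following theorem.

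\begin{theorem}[{\cite[Theorem 3]{Ax}}]\label{th:ax}
Let $K$ be a field of characteristic zero with derivations $D_1,\dots,D_n$, whose common kernel is $K_0$. Let $y_i,z_i\in K\setminus\{0\}$, $1\le i\le r$, satisfy $D_jz_i=z_iD_jy_i$ for all $i,j$. If the $y_i$ are linearly independent over $\Q$ modulo $K_0$, then $K_0(y_1,\dots,y_r,z_1,\dots,z_r)$ has transcendence degree at least $r+\operatorname{rank}(D_jy_i)$ over $K_0$.
\end{theorem}

We apply it to the quotient field of the real analytic functions on $\R^n$, with $D_j=\partial/\partial x_j$, $K_0=\R$ and $z_i=\e^{y_i}$.

Given a network, let $\A_l$ be the real algebra generated by $1,x_1,\dots,x_n$ and all $\sigma(u_j^k)$ with $1\le k\le l$. Then $u^l_j\in\A_{l-1}$. Since $\sigma'=1-\sigma^2$, also $\sigma^{(d)}(u_j^l)\in\A_l$ for all $d\ge0$.

\begin{lemma}\label{le:indep}
For every network, of any widths, and every $1\le l\le L$, the functions
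\begin{equation}\label{eq:family}
1,\qquad\sigma^{(d)}(v_J)\quad(d\ge0,\ J\text{ a class of layer }l)
\end{equation}
are linearly independent over $\A_{l-1}$.
\end{lemma}

The case $l=1$ is contained in \cite[Proposition 2.3]{BGMP}. The pole argument in the last step of the proof is classical.

\begin{proof}
Modulo constants, the pre-activations of layer $k$ generate a finitely generated torsion-free abelian group. Choose integer combinations $b^k=(b_1^k,\dots,b_{r_k}^k)$ of them which form a basis of this group, and put $E_i^k=\exp(2b_i^k)$. Each pre-activation of layer $k$ has the form $\nu\cdot b^k+c$ with $\nu\in\mathbb Z^{r_k}$ and $c\in\R$. In multi-index notation,
\begin{equation}\label{eq:rational}
\sigma(\nu\cdot b^k+c)=\frac{\e^{2c}(E^k)^\nu-1}{\e^{2c}(E^k)^\nu+1}.
\end{equation}
Therefore $\A_{l-1}$ lies in the field $K_{l-1}:=\R(\vx,E^1,\dots,E^{l-1})$, and the functions \eqref{eq:family} lie in $\R(E^l)$.

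We prove the lemma by induction on $l$, together with the claim that the $b_i^k$ with $k\le l$ are linearly independent over $\Q$ modulo constants.
\begin{itemize}
\item \emph{The claim.} It is clear for $l=1$. Let $l\ge2$, suppose that an integer combination of the $b_i^k$, $k\le l$, is constant, and let $b$ be its part from layer $l$. Then $b\in\A_{l-2}$. On the other hand $b=c_0+\sum_Jc_J\sigma(v_J)$ with real coefficients, where $J$ runs over the classes of layer $l-1$. By the lemma for $l-1$, all $c_J$ vanish. So $b$ is constant and its integer coefficients are zero. The remaining coefficients vanish by the claim for $l-1$.

\item \emph{Algebraic independence.} Let $r=r_1+\dots+r_l$. The rational span of finitely many functions is countable. We can thus choose $\gamma_1,\dots,\gamma_n\ne0$ such that the $r+n$ functions $2b_i^k$ ($k\le l$) and $\gamma_jx_j$ are still independent over $\Q$ modulo constants. They lie in $K_{l-1}$, and their Jacobian has rank $n$. By Theorem~\ref{th:ax}, the field generated over $\R$ by the $r+2n$ functions $x_j$, $\e^{\gamma_jx_j}$ and $E_i^k$ has transcendence degree at least $r+2n$. So these generators are algebraically independent.

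In particular, the $E_i^l$ are algebraically independent over $K_{l-1}$. After clearing denominators and comparing coefficients of monomials in $E^l$, a linear relation over $K_{l-1}$ between the functions \eqref{eq:family} becomes a homogeneous linear system with a real matrix. It therefore suffices to prove independence over $\R$.

\item \emph{Independence over $\R$.} Write $v_J=\nu_J\cdot b^l+c_J$. The vectors $\nu_J$ are nonzero, and the pairs $(\nu_J,c_J)$ are distinct up to sign. By \eqref{eq:rational} and algebraic independence, a real relation remains true if we substitute $E_i^l=\e^{2\omega_it}$, with rationally independent $\omega_i\in\R$. It becomes
\[
\mu_0+\sum_{J,d}\mu_{J,d}\,\sigma^{(d)}(w_Jt+c_J)=0,\qquad w_J=\nu_J\cdot\omega\ne0,
\]
an identity of meromorphic functions of $t$. Each $\sigma^{(d)}$ is even or odd, so we may assume that all $w_J$ are positive. The pairs $(w_J,c_J)$ are then distinct.

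Suppose that some $\mu_{J,d}$ is nonzero. Among the classes that occur, take $J$ with the largest $w_J$, and let $t_0=(\mathrm i\pi/2-c_J)/w_J$. The terms of the other classes are holomorphic at $t_0$: for a smaller slope the poles are farther from the real axis, and for the same slope they have another real part. The term $(J,d)$ has a pole of exact order $d+1$ at $t_0$. The highest of these poles cannot cancel, a contradiction. Hence all $\mu_{J,d}$ vanish, and so does $\mu_0$.\qedhere
\end{itemize}
\end{proof}

The uniqueness theorem for irreducible networks follows in a few lines, which we include for completeness.

\begin{corollary}[\cite{Sus,VB}]\label{co:unique}
Let $\bx^\dagger\in\Psi(\bP)$, and let $\Sol$ be the set of irreducible $\vq\in\bP$ with $\Psi(\vq)=\bx^\dagger$. Then $\Sol$ is nonempty, and its elements differ only by permutations and sign changes of neurons. In particular, $\Sol$ is finite and its elements have the same number $m$ of neurons. Every $\vq$ with $\Psi(\vq)=\bx^\dagger$ and $\#\vq\le m$ belongs to $\Sol$.
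\end{corollary}
\begin{proof}
$\Sol$ is nonempty by Lemma~\ref{le:exact}. Take two of its elements, and suppose that they have the same vector $u^{l+1}$, as is the case for $l=L$. Apply Lemma~\ref{le:indep} to the network formed by placing the two side by side. Since all outgoing columns are nonzero, the pre-activations of layer $l$ match in pairs, up to sign. After a permutation and sign changes, $u^l$, $\bw^{l+1}$ and $\theta^{l+1}$ agree. Finally, $u^1$ determines $\bw^1$ and $\theta^1$. The last assertion holds because the exact reduction of a reducible $\vq$ would be an element of $\Sol$ with fewer than $m$ neurons.
\end{proof}

\subsection{Failure of the classical conditions}
In the next two examples $L=1$, and $F$ is any operator satisfying Assumption~\ref{as:F}. For $z=(w,c)\in\R^{n}\times\R$ let $\phi(z)$ be the function $\vx\mapsto\sigma(w\cdot\vx+c)$. The solution is a single neuron, $\bx^\dagger=\phi(z^\dagger)$ with $w^\dagger\ne0$, and the coder is $\beta+\sum_j\alpha_j\phi(z_j)$.

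\begin{example}[The unmodified step is unstable]\label{ex:jump}
Take two neurons and the solution $\vp^*$ given by $(\beta,\alpha_1,\alpha_2,z_1,z_2)=(0,1,0,z^\dagger,z^\dagger)$. For \emph{every} $\xi\in\R^{n+1}$ there are irreducible $\vp_i\to\vp^*$ such that $\Psi(G(\vp_i))\to\phi(z^\dagger+\xi)$.

To see this, fix $z_1\ne z^\dagger$ close to $z^\dagger$, and let $\beta=0$, $\alpha_1=1$, $\alpha_2=t$, $z_2=z^\dagger-t\xi$. The step \eqref{eq:G} minimizes
\[
\Big\|F\Big(\beta^++\sum_{j=1}^2\big(\alpha_j^+\phi(z_j)+b_j\cdot\nabla\phi(z_j)\big)\Big)-\by\Big\|_\bY
\]
over $\beta^+,\alpha_j^+,b_j$, and sets $z_j^+=z_j+b_j/\alpha_j$. By Lemma~\ref{le:indep} this least squares problem has full rank, also for $t=0$. Since $\bx^\dagger=\phi(z_2)+t\xi\cdot\nabla\phi(z_2)+O(t^2)$, we get
\[
(\beta^+,\alpha_1^+,\alpha_2^+,b_1,b_2)=(0,0,1,0,t\xi)+O(t^2).
\]
Thus $z_2^+\to z^\dagger+\xi$ as $t\to0$, and the new output tends to $\phi(z^\dagger+\xi)$. A diagonal sequence with $z_1\to z^\dagger$ proves the assertion.
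\end{example}

\begin{example}[No local error bound]\label{ex:holder}
Take $M\ge2$ neurons with $\beta=0$, $\alpha_j=(-1)^{j+1}\binom Mj$ and $z_j=(w^\dagger,c^\dagger+jt)$. Then $\bx^\dagger-\Psi(\vp)$ is a finite difference of order $M$, so the residual is $O(t^M)$. By Lemma~\ref{le:exact} and Corollary~\ref{co:unique}, every solution has a neuron at $\pm z^\dagger$. For small $t>0$, the distance of $\vp$ to the solution set is therefore at least $t$. No estimate of this distance by a power of the residual can hold with an exponent larger than $1/M$.
\end{example}

\subsection{Lipschitz stability of the reduced parameters}
The loss seen in Example~\ref{ex:holder} disappears after reduction, at all singular points and for every depth.

\begin{theorem}[Stability]\label{th:stab}
Let $\vp^*\in\bP$ be arbitrary, and let $\pi$ be its exact pattern. There is a constant $C$ such that, for all $\vp$ in a neighborhood of $\vp^*$,
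\begin{equation}\label{eq:stab}
|R_\pi(\vp)-R_\pi(\vp^*)|\le C\norm{N(\vp)-N(\vp^*)}_\bY .
\end{equation}
\end{theorem}

For irreducible $\vp^*$ this says that $N'(\vp^*)$ is injective, which is the full rank theorem of \cite{Fuk,GT} for scalar outputs.

We test \eqref{eq:stab} along analytic arcs, as in the theory of integral closure \cite{LT}. The tool is the \emph{curve selection lemma} \cite{Loj}: if $g$ is real analytic near a point $\zeta$ in the closure of $\{g>0\}$, then there is a real analytic curve $\zeta(t)$, defined near $t=0$, with $\zeta(0)=\zeta$ and $g(\zeta(t))>0$ for small $t>0$.

\begin{proof}
Suppose that the assertion fails. Then $(\vp^*,0)$ lies in the closure of the set of pairs $(\vp,s)$ with
\[
s\,|R_\pi(\vp)-R_\pi(\vp^*)|^2-\norm{N(\vp)-N(\vp^*)}_\bY^2>0 .
\]
Let $(\vp(t),s(t))$ be a curve given by the curve selection lemma. Then $R_\pi(\vp(t))-R_\pi(\vp^*)$ is not identically zero, so it vanishes at $t=0$ to some exact order $\kappa\ge1$. Since $s(0)=0$, we have $N(\vp(t))-N(\vp^*)=o(t^\kappa)$ as $t\downarrow0$.

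Call a formal power series in $t$ \emph{stationary} if its coefficients of $t,\dots,t^\kappa$ vanish. This property is preserved by sums and products, and by inversion of a real series with nonzero constant term. The Taylor series of $N(\vp(t))$ is stationary. The Taylor coefficients of $\Psi(\vp(t))$ are real analytic functions on $\R^n$, so $\Psi(\vp(t))$ is stationary by Assumption~\ref{as:F}. We show that $R_\pi(\vp(t))$ is stationary as well, which contradicts the choice of $\kappa$.

In what follows, classes, constant neurons and the algebras $\A_l$ are those of $\vp^*$. By the chain rule and induction on $l$, all Taylor coefficients of the pre-activations $u^l_j(t)$ of $\vp(t)$ lie in $\A_{l-1}$.

We follow the reduction of $\vp(t)$ downwards. When layer $l$ is reached, the current vector of pre-activations of layer $l+1$ is
\[
U(t)=\theta(t)+\sum_ja_j(t)\,\sigma(u_j^l(t)),
\]
where the vectors $\theta(t)$ and $a_j(t)$ are analytic in $t$ and independent of $\vx$. Our induction hypothesis is that $U(t)$ is stationary. This holds for $l=L$.

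For a class $J$ of layer $l$ and $j\in J$, put $\Delta_j(t)=s_ju_j^l(t)-v_J$, so that $\Delta_j(0)=0$. Expanding $\sigma$ at $v_J$ gives
\begin{equation}\label{eq:expand}
U(t)=\beta(t)+\sum_J\sum_{d\ge0}\mu_{J,d}(t)\,\sigma^{(d)}(v_J),
\end{equation}
where $J$ runs over all classes, retained or omitted, and
\[
\mu_{J,d}(t)=\frac1{d!}\sum_{j\in J}s_ja_j(t)\Delta_j(t)^d,\qquad
\beta(t)=\theta(t)+\sum_{j\text{ constant}}a_j(t)\,\sigma(u_j^l(t)).
\]
As $\mu_{J,d}$ is divisible by $t^d$, each power of $t$ in \eqref{eq:expand} involves only finitely many terms. The coefficients of $\mu_{J,d}$ have entries in $\A_{l-1}$. So do those of $\beta$, because for a constant neuron the derivatives of $\sigma$ are evaluated at a number.

We apply Lemma~\ref{le:indep} to the coefficients of $t,\dots,t^\kappa$ in each component of \eqref{eq:expand}. It shows that $\beta$ and every $\mu_{J,d}$ are stationary. Consequently all quantities produced in layer $l$ are stationary:
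\begin{itemize}
\item The new outgoing column of a retained class is $a_J=\mu_{J,0}$.
\item The new bias $\theta^{l+1}$ is the value at $\vx=0$ of $\beta+\sum_{J\text{ omitted}}\sum_d\mu_{J,d}\,\sigma^{(d)}(v_J)$.
\item The new pre-activation of a retained class is
\[
u_J=v_J+\sum_{j\in J}\lambda_j\Delta_j=v_J+\frac{\inner{\mu_{J,1}}{\mu_{J,0}}}{|\mu_{J,0}|^2},
\]
and the denominator is nonzero at $t=0$.
\end{itemize}
The first two items are the final values of $\bw^{l+1}$ and $\theta^{l+1}$. The third is the induction hypothesis for layer $l-1$. For $l=1$ it concerns affine functions of $\vx$ and shows that the final $\bw^1$ and $\theta^1$ are stationary. Hence $R_\pi(\vp(t))$ is stationary.
\end{proof}

\subsection{Finding the pattern}
The exact pattern is unknown, and there are exponentially many patterns. We now compute from $\vp$ alone a short list which contains the right one.

\begin{definition}[Candidate patterns]\label{de:cand}
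Given $\vp$ and $\tau,\eta\ge0$, form a pattern as follows.
\begin{enumerate}
\item In every hidden layer, set aside the neurons with $\|u_j^l-u_j^l(0)\|_\bX\le\tau$.
\item Let $i$ be the first remaining neuron of the layer. Form a cluster from all remaining $j$ with $\min_{s=\pm1}\|u_i^l-su_j^l\|_\bX\le\tau$, and let $s_j$ be the minimizing sign ($+1$ in case of a tie). Remove this cluster and repeat until no neuron remains.
\item Treat the output neuron as a cluster of importance $1$. For $l=L,\dots,1$, define the \emph{importance} of a cluster $J$ of layer $l$ by
\[
\iota_J=\sum_{I\text{ cluster of layer }l+1}\iota_I\,\Big|\sum_{j\in J}s_jw^{l+1}_{\min I,\,j}\Big| .
\]
Keep the hidden clusters with $\iota_J>\eta$.
\end{enumerate}
$\Pi(\vp)$ denotes the set of patterns obtained for all $\tau,\eta\ge0$.
\end{definition}

The tolerance $\tau$ is compared with at most $M(M+1)/2$ numbers. For each resulting clustering, $\eta$ is compared with at most $M$ numbers. So $\Pi(\vp)$ can be listed by sorting, and it has at most $(M+1)^3$ elements.

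\begin{lemma}\label{le:list}
Let $\pi$ be the exact pattern of $\vp^*$. Then $|R_\pi(\vp^*)|_1\le|\vp^*|_1$, and $\pi\in\Pi(\vp)$ for all $\vp$ near $\vp^*$.
\end{lemma}
\begin{proof}
Let $1\le l\le L$, let $I$ be a retained class of layer $l+1$ or the output neuron, and let $i=\min I$. By Lemma~\ref{le:exact}, neuron $i$ of $\vp^*$ and neuron $I$ of $R_\pi(\vp^*)$ have the same pre-activation. Expand both in terms of $1$ and the $\sigma(v_J)$ of layer $l$. By Lemma~\ref{le:indep} the coefficients agree. In terms of the weights of $\vp^*$ this means that
\begin{equation}\label{eq:net}
(a_J)_I=\sum_{j\in J}s_jw_{ij}^{l+1}\qquad\text{for every class $J$ of layer $l$},
\end{equation}
and that the bias of neuron $I$ is $\theta_i^{l+1}+\sum_{j\text{ constant}}w_{ij}^{l+1}\sigma(u_j^l)$. Since $|\sigma|\le1$, the norm $|\cdot|_1$ of row $I$, bias included, is at most that of row $i$ of $\vp^*$. In the first layer the two rows are equal. This proves the first assertion.

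Fix $\tau>0$ below all nonzero numbers tested in (i) and (ii) at $\vp^*$. By continuity, for $\vp$ near $\vp^*$ these two steps produce exactly the classes and signs of $\vp^*$. By \eqref{eq:net} and downward induction, the importance of a class at $\vp^*$ is positive if and only if the class is retained. Fix $\eta>0$ below all these positive importances. For fixed clusters and signs the importances are continuous in $\vp$, so (iii) yields $\pi$ near $\vp^*$.
\end{proof}

By compactness, the local statements hold uniformly on bounded sets.

\begin{lemma}\label{le:uniform}
Let $\bx^\dagger$, $\Sol$ and $m$ be as in Corollary~\ref{co:unique}, let $\rho(\vp)=\|N(\vp)-F\bx^\dagger\|_\bY$, and let $B>0$. There are $\varepsilon_1,C_1>0$ with the following properties.
\begin{enumerate}
\item If $|\vp|_1\le B$ and $\rho(\vp)\le\varepsilon_1$, then there is $\pi\in\Pi(\vp)$ such that $\vq=R_\pi(\vp)$ is defined and
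\[
\#\vq=m,\qquad|\vq|_1\le|\vp|_1+1,\qquad\rho(\vq)\le C_1\rho(\vp).
\]
\item If $|\vq|_1\le B+1$, $\#\vq\le m$ and $\rho(\vq)\le\varepsilon_1$, then $\vq$ has the widths of the elements of $\Sol$, and $\operatorname{dist}(\vq,\Sol)\le C_1\rho(\vq)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Assumption~\ref{as:F}, $\rho(\vp^*)=0$ is equivalent to $\Psi(\vp^*)=\bx^\dagger$. The exact pattern $\pi$ of such a point satisfies $R_\pi(\vp^*)\in\Sol$. By Lemma~\ref{le:list}, Theorem~\ref{th:stab}, the continuity of $R_\pi$ and the local Lipschitz continuity of $N$, the conclusion of (i) holds with this $\pi$ and some constant on an open neighborhood of $\vp^*$.

Finitely many such neighborhoods cover the zeros of $\rho$ in the compact set $\{|\vp|_1\le B\}$. On the rest of this set, $\rho$ is bounded below by a positive number. We choose $\varepsilon_1$ smaller than that number, which proves (i).

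For (ii) we argue in the same way on the compact set $\{|\vq|_1\le B+1,\ \#\vq\le m\}$. The zeros of $\rho$ in it belong to $\Sol$, and near them Theorem~\ref{th:stab} holds with $R_\pi$ equal to the identity.
\end{proof}

\subsection{Local convergence of the reduced Gauss-Newton method}
Let $\by^\delta$ be data with $\|\by^\delta-\by\|_\bY\le\delta$, where $\delta=0$ is allowed, and write $r(\vp)=\|N(\vp)-\by^\delta\|_\bY$.

\begin{definition}[Reduced Gauss-Newton method]\label{de:method}
Given $\vp^k$, the \emph{admissible} parameters are $\vp^k$ itself and those $\vq=R_\pi(\vp^k)$, $\pi\in\Pi(\vp^k)$, which are defined and satisfy
\begin{equation}\label{eq:adm}
|\vq|_1\le|\vp^k|_1+1,\qquad r(\vq)\le\sqrt{r(\vp^k)+\delta}.
\end{equation}
Among the admissible parameters with the fewest neurons, let $\vq^k$ be one with the smallest residual $r$. Set
\begin{equation}\label{eq:method}
\vp^{k+1}=\vq^k-N'(\vq^k)^\dagger\big(N(\vq^k)-\by^\delta\big).
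\end{equation}
\end{definition}

The method is defined for every starting point and uses no information about the solution. One step needs $O(M^3)$ reductions and evaluations of $N$, one Jacobian and one linear least squares solve.

\begin{theorem}[Quadratic convergence at every solution]\label{th:main}
Let $F$ satisfy Assumption~\ref{as:F}. Let $\bx^\dagger\in\Psi(\bP)$ be arbitrary, let $\by=F\bx^\dagger$, and let $B>0$. Then there are $\varepsilon,C>0$ such that, whenever
\[
\|\by^\delta-\by\|_\bY\le\delta\le\varepsilon,\qquad\vp^0\in\bP,\qquad|\vp^0|_1\le B,\qquad r(\vp^0)\le\varepsilon,
\]
there is an irreducible $\vp^\dagger$ with $\Psi(\vp^\dagger)=\bx^\dagger$ for which the iterates \eqref{eq:method} and their residuals $r_k=r(\vp^k)$ have the following properties.
\begin{enumerate}
\item For $k\ge1$, the iterate $\vp^k$ has the widths of $\vp^\dagger$, and $\vq^k=\vp^k$. If $\#\vp^0=\#\vp^\dagger$, this also holds for $k=0$.
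\item For all $k\ge0$,
\begin{equation}\label{eq:rate1}
r_{k+1}\le Cr_k^2+\tfrac32\delta,\qquad|\vp^{k+1}-\vp^\dagger|\le C(r_k^2+\delta),
\end{equation}
and for all $k\ge1$,
\begin{equation}\label{eq:rate2}
|\vp^{k+1}-\vp^\dagger|\le C\big(|\vp^k-\vp^\dagger|^2+\delta\big).
\end{equation}
For $\delta=0$ the iterates converge quadratically to $\vp^\dagger$.
\item For $\delta>0$, let $k_*$ be the first index $k\ge1$ with $r_k\le2\delta$. Then
\[
k_*\le1+\log_2\log_2(1/\delta),\qquad|\vp^{k_*}-\vp^\dagger|+\|\Psi(\vp^{k_*})-\bx^\dagger\|_\bX\le C\delta .
\]
\end{enumerate}
In particular, for exact data every solution of \eqref{eq:N} has a neighborhood of starting points from which the method converges quadratically, whatever the rank of $N'$ is there.
\end{theorem}
\begin{proof}
Enlarge $B$ so that $B\ge|\vq^*|_1+1$ for $\vq^*\in\Sol$, and take $\rho$, $\varepsilon_1$, $C_1$ from Lemma~\ref{le:uniform}. Then $|r-\rho|\le\delta$. Put $e_k=r_k+\delta$. All constants and smallness conditions below are independent of $k$, $\delta$, $\by^\delta$ and $\vp^0$.
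\begin{itemize}
\item \emph{The reduction.} Assume that $|\vp^k|_1\le B$, and that $e_k$ is so small that
\[
(C_1+1)e_k\le\sqrt{e_k}\qquad\text{and}\qquad\sqrt{e_k}+e_k\le\varepsilon_1 .
\]
Then $\vp^k$ itself satisfies \eqref{eq:adm}, so every admissible parameter does. Since $\rho(\vp^k)\le e_k$, Lemma~\ref{le:uniform}(i) provides a reduction $\vq$ with $m$ neurons and $r(\vq)\le(C_1+1)e_k$, and this $\vq$ is admissible. Hence $\#\vq^k\le m$.

By \eqref{eq:adm}, $|\vq^k|_1\le B+1$ and $\rho(\vq^k)\le\sqrt{e_k}+\delta\le\varepsilon_1$. Lemma~\ref{le:uniform}(ii) shows that $\#\vq^k=m$. The selection rule now gives $r(\vq^k)\le r(\vq)$, so that $\rho(\vq^k)\le(C_1+2)e_k$. Using Lemma~\ref{le:uniform}(ii) once more, we find $\vq^*_k\in\Sol$ with
\begin{equation}\label{eq:close}
|\vq^k-\vq_k^*|\le C_1(C_1+2)\,e_k .
\end{equation}
If $\#\vp^k=m$, then $\vq^k=\vp^k$, because a candidate pattern which loses no neuron consists of singletons with sign $+1$.

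\item \emph{The Gauss-Newton step.} By Lemma~\ref{le:uniform}(ii), $N'$ is injective at the points of the finite set $\Sol$. Near $\Sol$, therefore, $N'(\vq)^\dagger$ is a uniformly bounded left inverse of $N'(\vq)$. Let $e_k$ be small and
\[
\mathbf z=\by^\delta-N(\vq^k)-N'(\vq^k)(\vq_k^*-\vq^k).
\]
Taylor's formula gives $\norm{\mathbf z}_\bY\le\delta+C_2|\vq^k-\vq^*_k|^2$. By \eqref{eq:method}, $\vp^{k+1}-\vq_k^*=N'(\vq^k)^\dagger\mathbf z$, and so
\begin{equation}\label{eq:step}
|\vp^{k+1}-\vq_k^*|\le C_3\big(|\vq^k-\vq_k^*|^2+\delta\big).
\end{equation}
In particular $|\vp^{k+1}-\vq^k|=O(e_k)$. The step $\vp^{k+1}-\vq^k$ minimizes the linearized residual, and the competing step $\vq_k^*-\vq^k$ has the linearized residual $\norm{\mathbf z}_\bY$. With \eqref{eq:close} and Taylor's formula we conclude that
\begin{equation}\label{eq:res}
r_{k+1}\le\delta+C_4e_k^2 .
\end{equation}

\item \emph{Induction.} We show that $e_k\le3\varepsilon$ and $|\vp^k|_1\le B$ for all $k$, provided that $\varepsilon$ is small. This is true for $k=0$. If it is true for $k$, then \eqref{eq:res} gives $e_{k+1}\le2\varepsilon+9C_4\varepsilon^2\le3\varepsilon$. Moreover, $|\vp^{k+1}-\vq_k^*|=O(\varepsilon)$ by \eqref{eq:close} and \eqref{eq:step}, so $|\vp^{k+1}|_1\le B$.

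Since $\#\vp^{k+1}=m$, we have $\vq^{k+1}=\vp^{k+1}$, and thus $|\vq_{k+1}^*-\vq_k^*|=O(\varepsilon)$. As $\Sol$ is finite, all $\vq_k^*$ coincide for small $\varepsilon$. We call this point $\vp^\dagger$. This proves (i).

Now \eqref{eq:step} is \eqref{eq:rate2} for $k\ge1$. The inequalities \eqref{eq:rate1} follow from \eqref{eq:close}--\eqref{eq:res}, from $e_k^2\le2r_k^2+2\delta^2$, and from $4C_4\delta\le1$. We may assume that $C\ge1$ and $8C\varepsilon\le1$. For $\delta=0$ we then have $r_k\to0$, hence $\vp^k\to\vp^\dagger$, and \eqref{eq:rate2} gives the quadratic rate.

\item \emph{The stopping index.} As long as $r_{k+1}>2\delta$, \eqref{eq:rate1} implies $r_{k+1}\le4Cr_k^2$. Since $4Cr_0\le\frac12$, we get $4Cr_k\le2^{-2^k}$ for $k<k_*$. For $1\le k<k_*$ this yields $\delta<2^{-2^k}$, which is the bound on $k_*$. Finally $e_{k_*}\le3\delta$ and $\vq^{k_*}=\vp^{k_*}$. The error estimate follows from \eqref{eq:close} and the local Lipschitz continuity of $\Psi$, after enlarging $C$.\qedhere
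\end{itemize}
\end{proof}

\begin{corollary}[Finitely many measurements]
Let $(\mathbf f_i)$ be an orthonormal basis of the closure of the range of $F$, and let $Q_K$ be the orthogonal projection onto the span of its first $K$ elements. Given $\bx^\dagger$ and $B$, the assertions (i)--(iii) of Theorem~\ref{th:main} hold with $Q_KF$ in place of $F$ for all sufficiently large $K$.
\end{corollary}
\begin{proof}
Let $\Psi(\vp^*)=\bx^\dagger$. The ring of real analytic germs at $\vp^*$ is Noetherian. So the ideal generated by all $g_i(\vp)=\inner{N(\vp)-\by}{\mathbf f_i}_\bY$ is generated by $g_1,\dots,g_K$ for some $K$. If these are $O(t^{\kappa+1})$ along an analytic curve through $\vp^*$, then so is every $g_i$, and the series $N(\vp(t))$ is stationary. The proof of Theorem~\ref{th:stab} therefore gives \eqref{eq:stab} for $Q_KN$. The estimate persists for larger $K$.

Lemma~\ref{le:uniform} uses only finitely many points $\vp^*$. On the compact sets not covered by their neighborhoods, the $g_i$ have no common zero, so finitely many of them have none. Hence Lemma~\ref{le:uniform} holds for $Q_KF$ if $K$ is large. The proof of Theorem~\ref{th:main} uses Assumption~\ref{as:F} only through that lemma.
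\end{proof}

\begin{remark}
Near an irreducible solution, Theorem~\ref{th:main}(i) shows that the method is the unmodified Gauss-Newton iteration, and we recover the quadratic convergence obtained in \cite{SHN} for tanh and sigmoid. Near a singular solution the reduction acts exactly once. By Theorem~\ref{th:stab} it increases the residual of exact data by at most a constant factor, which is why \eqref{eq:rate1} holds from the first step on.
\end{remark}

\subsection*{Conclusion}
For tanh and sigmoid coders of any depth, local quadratic convergence requires neither linear independence of the parameter derivatives nor knowledge of the correct widths, provided that the network is reduced before the Gauss-Newton step. The result remains local. Its constants depend on $F$, $\bx^\dagger$, $L$, $M$ and $B$, and since they come from compactness arguments they are not explicit. Singular solutions for other activation functions are not covered, because Lemma~\ref{le:indep} relies on the exponential structure of $\tanh$.

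\begin{thebibliography}{99}\small
\bibitem{Ax} J.~Ax. On Schanuel's conjectures. \emph{Ann. of Math.} 93 (1971), 252--268.
\bibitem{BGMP} I.~Bioli, I.~C.~Gonnella, C.~Marcati and F.~Pichi. Irreducible shallow tanh neural networks are a manifold. arXiv:2611.30553, 2026.
\bibitem{DKK} D.~W.~Decker, H.~B.~Keller and C.~T.~Kelley. Convergence rates for Newton's method at singular points. \emph{SIAM J. Numer. Anal.} 20 (1983), 296--314.
\bibitem{DDMTN} D.~Do, L.~Do, S.~A.~McKinley, J.~Terhorst and X.~Nguyen. Dendrogram of mixing measures: hierarchical clustering and model selection for finite mixture models. Preprint, 2024.
\bibitem{Far} M.~Farrugia-Roberts. Proximity to losslessly compressible parameters. Preprint, 2023.
\bibitem{Fuk} K.~Fukumizu. A regularity condition of the information matrix of a multilayer perceptron network. \emph{Neural Networks} 9 (1996), 871--879.
\bibitem{Gri} A.~Griewank. On solving nonlinear equations with simple singularities or nearly singular solutions. \emph{SIAM Rev.} 27 (1985), 537--563.
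\bibitem{GT} P.~Grohs and M.~Tr\"odler. Full rank and stable sampling of tanh networks. arXiv:2611.25867, 2026.
\bibitem{GHN} A.~Guha, N.~Ho and X.~Nguyen. On posterior contraction of parameters and interpretability in Bayesian mixture modeling. \emph{Bernoulli} 27 (2021).
\bibitem{HW} J.~D.~Hauenstein and C.~W.~Wampler. Isosingular sets and deflation. \emph{Found. Comput. Math.} 13 (2013), 371--403.
\bibitem{LT} M.~Lejeune-Jalabert and B.~Teissier. Cl\^oture int\'egrale des id\'eaux et \'equisingularit\'e. \emph{Ann. Fac. Sci. Toulouse Math.} 17 (2008), 781--859.
\bibitem{LVZ} A.~Leykin, J.~Verschelde and A.~Zhao. Newton's method with deflation for isolated singularities of polynomial systems. \emph{Theoret. Comput. Sci.} 359 (2006), 111--122.
\bibitem{Loj} S.~\L ojasiewicz. \emph{Ensembles semi-analytiques}. Lecture notes, IH\'ES, 1965.
\bibitem{LZ} Y.~Luo and A.~R.~Zhang. Tensor-on-tensor regression: Riemannian optimization, over-parameterization, statistical-computational gap and their interplay. \emph{Ann. Statist.} 52 (2024).
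\bibitem{MSGB} F.~Martinelli, B.~\c{S}im\c{s}ek, W.~Gerstner and J.~Brea. Expand-and-Cluster: parameter recovery of neural networks. arXiv:2304.12794, 2023.
\bibitem{SHN} O.~Scherzer, B.~Hofmann and Z.~Nashed. Newton's methods for solving linear inverse problems with neural network coders. arXiv:2303.14058, 2023.
\bibitem{Sus} H.~J.~Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. \emph{Neural Networks} 5 (1992), 589--593.
\bibitem{VB} V.~Vla\v{c}i\'c and H.~B\"olcskei. Affine symmetries and neural network identifiability. \emph{Adv. Math.} 376 (2021), 107485.
\bibitem{YF} N.~Yamashita and M.~Fukushima. On the rate of convergence of the Levenberg-Marquardt method. \emph{Computing Suppl.} 15 (2001), 239--249.
\bibitem{ZZL} L.~Zhang, Y.~Zhang and T.~Luo. Geometry and local recovery of global minima of two-layer neural networks at overparameterization. arXiv:2309.00508, 2023.
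\end{thebibliography}

\end{document}
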